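# A LONG PROXIMAL STEP FOR LIPSCHITZ PSEUDO-MONOTONE VARIATIONAL INEQUALITIES COSTS A SQUARED LOGARITHM OF THE ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many operator evaluations are needed for one proximal-point step with parameter $\gamma$, taken from a feasible point, for a solvable variational inequality with an $L$-Lipschitz pseudo-monotone operator in a real Hilbert space. It is known that a residual $\varepsilon$ can be reached at a linear rate if $\gamma L<1$ or if the operator is monotone. We prove that, for every $\gamma L>1$ and all sufficiently small $\varepsilon/D$, the dimension-free worst-case cost is $\gamma L\log^2(D/\varepsilon)$ up to absolute constants, where $D$ bounds the distance to the solution set. The upper bound is attained by subgradient extragradient iterations on balls. The lower bound holds for randomized methods and without constraints. A lower bound of order $\log^2(D/\varepsilon)$ holds already in $\mathbb R^3$.

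**Keywords.** Variational inequality, Pseudo-monotone operator, Proximal step, Subgradient extragradient method, Oracle complexity.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The problem $\mathrm{VI}(A,C)$ asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$

We write $\Omega$ for its solution set. Two standard explicit methods for (1.1) are Korpelevich's extragradient method [1] and the subgradient extragradient method of Censor, Gibali and Reich [2], whose second projection is onto a halfspace.

Their implicit counterpart is the proximal-point method [3]. Given $x$ and $\gamma>0$, it seeks $x^+\in C$ such that

$$\Big\langle Ax^++\tfrac1\gamma(x^+-x),\,y-x^+\Big\rangle\ge0,\qquad\forall y\in C.\tag{1.2}$$

Its convergence for pseudo-monotone operators was studied by El Farouq [4] and by Tam, Yao and Yen [5]. Recently, Jiang, Song, Islam and Peng [6] proposed an alternated inertial subgradient extragradient method for Lipschitz pseudo-monotone operators. They motivate it as a cheap substitute for (1.2), a step they regard as expensive. This raises the question of what (1.2) actually costs.

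Let $A$ be $L$-Lipschitz and put $\kappa=\gamma L$. Two cases are classical.

- If $\kappa<1$, then (1.2) is the fixed-point problem of a contraction.
- If $A$ is monotone, then (1.2) is strongly monotone, and $O((1+\kappa)\log(1/\varepsilon))$ evaluations give accuracy $\varepsilon$ [7, 8].

Inexact proximal methods for weakly monotone problems likewise keep $\gamma$ small enough for the subproblem to be strongly monotone [9].

For pseudo-monotone $A$ and $\kappa>1$ this structure is lost. Take $H=C=\mathbb R$, $x=0$, $\gamma=1$, and the pseudo-monotone operator
$$Az=\max\{\min\{-1,3-2z\},\,z-9\}.$$
Then (1.2) has the three solutions $1$, $3$ and $9/2$, and none of them is a Minty solution of (1.2). So the usual extragradient theory does not apply to the subproblem. We know of no published complexity bounds for (1.2) that are sharp in this range.

**Motivation and proposed approach.** Let $x\in C$ lie within distance $D$ of $\Omega$, and let $N(\kappa,D/\varepsilon)$ be the dimension-free worst-case number of evaluations of $A$ needed to solve (1.2) with residual $\varepsilon$. We prove that

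$$c\,\kappa\log^2\frac D\varepsilon\ \le\ N(\kappa,D/\varepsilon)\ \le\ c'\,\kappa\log^2\frac D\varepsilon\qquad\text{for }\kappa>1,\quad \varepsilon\le\varepsilon_0(\kappa)D,\tag{1.3}$$

with absolute constants $c,c'>0$. Thus a uniform linear rate becomes impossible as soon as $\gamma L$ exceeds $1$, even slightly. At high accuracy, replacing monotonicity by pseudo-monotonicity costs exactly one more logarithm.

The two logarithms have separate sources. The solutions of (1.2) lie on a curve formed by solutions of (1.1) restricted to balls around $x$. Finding one point of this curve costs about $\kappa\log(1/\varepsilon)$ evaluations, and bisection along the curve needs about $\log(1/\varepsilon)$ points. The lower bound shows that the work done at different points cannot be shared.

Several ingredients come from earlier work. Exchanging a proximal parameter for a radius is a trust-region idea [10]; see also [11]. Hiding the direction of a binary search on a path that is itself hard to find is the idea of the "herringbone" lower bound for Tarski fixed points, due to Etessami, Papadimitriou, Rubinstein and Yannakakis [12]. We also use a chain construction in the tradition of Nemirovski and Yudin [13], protected against random guessing in the manner of Woodworth and Srebro [14].

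Section 2 fixes the model. Section 3 states the algorithm, and Section 4 proves the upper bound. Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. PRELIMINARIES

**Definition 2.1.** The operator $A$ is *pseudo-monotone* on $C$ if, for all $y,z\in C$,
$$\langle Az,y-z\rangle\ge0\ \Longrightarrow\ \langle Ay,y-z\rangle\ge0.$$

A point $z$ solves (1.2) exactly when its *residual*
$$\operatorname{res}(z):=\|z-P_C(x-\gamma Az)\|$$
vanishes.

**Definition 2.2.** An *instance* consists of $H$, $C$, a point $x\in C$, a number $\gamma>0$ and an operator $A$. The operator is $(\kappa/\gamma)$-Lipschitz on $H$ and pseudo-monotone on $C$, and $\Omega$ contains a point within distance $D$ of $x$.

A method knows all the data except $A$, which it may evaluate at adaptively chosen points of $H$. Only these evaluations are counted. It *succeeds* if it returns $z\in C$ with $\operatorname{res}(z)\le\varepsilon$. We denote by $N(\kappa,D/\varepsilon)$ the least number of evaluations with which a deterministic method succeeds on all instances.

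By scaling, this number depends only on $\kappa$ and $D/\varepsilon$. After translating and replacing $A$ by $\gamma A$, **we assume from now on that $x=0\in C$, $\gamma=1$, and $A$ is $\kappa$-Lipschitz.** Put

$$K_r=\{y\in C:\|y\|\le r\},\qquad Tz=P_C(-Az),\qquad S_rz=P_{K_r}(-Az).$$

The maps $T$ and $S_r$ are $\kappa$-Lipschitz, and $\operatorname{res}(z)=\|z-Tz\|$.

**Lemma 2.1** ([15]). *If $K\subset H$ is nonempty, bounded, closed and convex, and $A$ is continuous and pseudo-monotone on $K$, then $\mathrm{VI}(A,K)$ has a solution.*

**Lemma 2.2.** *Let $u\in H$ and $r>0$.*

*(i) There is $s\in(0,1]$ with $P_{K_r}u=P_C(su)$. If $\|P_Cu\|\le r$, one may take $s=1$. If $\|P_Cu\|\ge r$, then $\|P_{K_r}u\|=r$.*

*(ii) If $y=P_C(su)$ with $s\in[0,1]$, then $\|P_Cu-y\|^2\le\|P_Cu\|^2-\|y\|^2$ and $s\|P_Cu\|\le\|y\|$.*

*Proof.* (i) Only the case $\|P_Cu\|>r$ needs proof. By continuity, $y=P_C(su)$ has norm $r$ for some $s\in(0,1)$. For $v\in K_r$,
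$$s\langle u-y,v-y\rangle=\langle su-y,v-y\rangle+(1-s)\langle y,v-y\rangle\le0.$$
Hence $y=P_{K_r}u$.

(ii) We may assume $s<1$. Put $d=P_Cu-y$. The two projection inequalities give
$$s\langle y+d,d\rangle\le s\langle u,d\rangle\le\langle y,d\rangle,$$
so $s\|d\|^2\le(1-s)\langle y,d\rangle$. Therefore $\langle y,d\rangle\ge0$ and $s\|d\|\le(1-s)\|y\|$. These imply the two claims. ☐

## 3. PROPOSED ALGORITHM

Sections 3 and 4 use the following assumptions. Weak continuity of $A$ is not required.

**Condition 1.** $C\subset H$ is closed and convex, and $0\in C$.

**Condition 2.** $A$ is pseudo-monotone on $C$ and $\kappa$-Lipschitz on $H$, with $\kappa\ge1$.

**Condition 3.** $\Omega$ contains a point of norm at most $D$.

The inner iteration is the subgradient extragradient step on $K_r$ with stepsize $\tau=1/(2\kappa)$:

$$\begin{cases}y=P_{K_r}(w-\tau Aw),\\ \Pi=\{u\in H:\langle w-\tau Aw-y,\,u-y\rangle\le0\},\\ w^+=P_\Pi(w-\tau Ay).\end{cases}\tag{3.1}$$

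For $\rho\in(0,1)$, the procedure $\mathrm{Test}(r,p,\rho)$ performs $\lceil32\kappa\log(1/\rho)\rceil$ steps of (3.1) starting from $p$. It returns the pair $(w,S_rw)$, where $w$ is the last iterate.

---

**Algorithm 1**

Set $\vartheta=1/(12\kappa)$, $\rho=\vartheta^2/4$ and $s_0=\vartheta/\kappa$. If $\|T0\|\le\varepsilon$, return $0$. Otherwise put $y_0=P_C(-s_0A0)$ and $k=0$.

**Step 1 (continuation).** Put $r_k=(1+\vartheta^2)\|y_k\|$ and $(w,y)=\mathrm{Test}(r_k,y_k,\rho)$. If
$$\|y-w\|\le\rho r_k\quad\text{and}\quad\|y\|\ge(1-\rho)r_k,$$
store $y_{k+1}=y$, increase $k$ by one and repeat this step. Otherwise put $R=r_k$.

**Step 2 (starting points).** For $0<r\le\|y_0\|$, define $p(r)=P_{K_r}(-s_0A0)$. For $\|y_0\|<r\le R$, let $p(r)$ be the last stored $y_i$ with $\|y_i\|\le r$.

**Step 3 (bisection).** Put
$$\zeta=\kappa^{-1}\min\{1/4,\ (\varepsilon/(4R))^2\},\qquad\delta=R\zeta^2,\qquad a=0,\qquad b=R,\qquad\bar w=\bar y=0.$$
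While $b-a>\delta$, put $r=(a+b)/2$ and $(w,y)=\mathrm{Test}(r,p(r),\zeta^2)$, and proceed as follows:

- if $\|y-w\|>\delta$, set $b=r$;
- if $\|y-w\|\le\delta$ and $\|y\|<r$, return $y$;
- otherwise set $a=r$ and $(\bar w,\bar y)=(w,y)$.

When the loop ends, return $\bar y$.

---

The algorithm does not need to know $D$. By Lemma 2.2, a projection onto $K_r$ reduces to a scalar equation involving $P_C$ and needs no evaluation of $A$.

We first compare projected points with solutions on balls.

**Lemma 3.1.** *Assume Conditions 1–3. Let $y=P_C(-sAw)$ with $s\in[0,1]$ and $w\in H$, and put $\eta=s\|Aw-Ay\|$.*

*(i) If $r\ge\|y\|$ and $z$ solves $\mathrm{VI}(A,K_r)$, then $\|y-z\|\le\sqrt{r^2-\|y\|^2}+2\eta$.*

*(ii) $\|y\|^2\le D^2+\eta^2$.*

*Proof.* For (ii), choose $z\in\Omega$ with $\|z\|\le D$. In both parts, pseudo-monotonicity gives $\langle Ay,y-z\rangle\ge0$. By the projection inequality,
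$$\langle y,y-z\rangle\le s\langle Aw,z-y\rangle\le s\langle Aw-Ay,z-y\rangle\le\eta\|y-z\|.$$
Equivalently,
$$(\|y-z\|-\eta)^2\le\|z\|^2-\|y\|^2+\eta^2.$$
Both claims follow. ☐

Call a radius $r>0$ *active* if $S_r$ has a fixed point $z_r$ with $\|z_r\|=r$.

**Lemma 3.2.** *Assume Conditions 1–3.*

*(i) If $r$ is active, then $r\le D$, the point $z_r$ is the only solution of $\mathrm{VI}(A,K_r)$, and*
$$\langle Az_r,y-z_r\rangle\ge\langle z_r,z_r-y\rangle\ge\tfrac12\|y-z_r\|^2,\qquad\forall y\in K_r.\tag{3.2}$$

*(ii) If $r$ is not active and $z$ solves $\mathrm{VI}(A,K_r)$, then $\|Tz\|<r$.*

*Proof.* (i) The first inequality in (3.2) expresses $z_r=S_rz_r$, and the second follows from $\|y\|\le\|z_r\|$. So $z_r$ solves $\mathrm{VI}(A,K_r)$. By Lemma 2.2(i), Lemma 3.1 applies with $y=w=z_r$ and $\eta=0$. This gives uniqueness and $r\le D$.

(ii) Suppose that $\|Tz\|\ge r$. Then $y=S_rz$ has norm $r$, and
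$$\langle y,y-z\rangle\le\langle Az,z-y\rangle\le0.$$
Hence $\|y-z\|^2\le\|z\|^2-r^2\le0$. Thus $z=S_rz$ has norm $r$, so $r$ is active, a contradiction. ☐

## 4. CONVERGENCE ANALYSIS

Conditions 1–3 are in force throughout this section. Pseudo-monotonicity transfers only signs, so it does not directly transfer the quadratic term of (3.2) from $Az_r$ to $Ay$. We recover that term by applying pseudo-monotonicity at a point slightly closer to the centre.

**Lemma 4.1.** *Let $r$ be active, $y\in K_r$ and $d:=\|y-z_r\|\le r/(2\kappa)$. Then $\langle Ay,y-z_r\rangle\ge d^2/8$.*

*Proof.* Write $z=z_r$, $e=-z/r$ and $\alpha=\langle Az,e\rangle$. Taking $y=0$ in (3.2) gives $\alpha\ge r$, so $\kappa d\le\alpha/2$.

Put $h=d^2/(4\alpha)$. Then $h\le d\le r$, so $u=z+he$ lies on the segment $[0,z]\subset C$, and $\|y-u\|\le2d$. By (3.2),
$$\langle Au,y-u\rangle\ge\frac{d^2}2-h\alpha-2\kappa hd=\frac{d^2}4-\frac{\kappa d^3}{2\alpha}\ge0.$$
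Pseudo-monotonicity gives $\langle Ay,y-u\rangle\ge0$. Therefore
$$\langle Ay,y-z\rangle\ge h\langle Ay,e\rangle\ge h(\alpha-\kappa d)\ge\frac{d^2}8.\qquad ☐$$

**Lemma 4.2.** *Let $r$ be active and $\|p-z_r\|\le r/(3\kappa)$. For every $\rho\in(0,1)$, the output $(w,y)$ of $\mathrm{Test}(r,p,\rho)$ satisfies $\|y-w\|\le\rho r$ and $\|y\|\ge(1-\rho)r$.*

*Proof.* Write $z=z_r$, and consider one step (3.1) with $\|w-z\|\le r/(3\kappa)$. We begin with the standard estimate from [2]. Since $z\in K_r\subset\Pi$,
$$\begin{aligned}\|w^+-z\|^2&\le\|w-z\|^2-\|w-w^+\|^2+2\tau\langle Ay,z-w^+\rangle\\&=\|w-z\|^2-\|w-y\|^2-\|y-w^+\|^2\\&\quad+2\langle w-\tau Ay-y,w^+-y\rangle-2\tau\langle Ay,y-z\rangle.\end{aligned}$$
Since $w^+\in\Pi$,
$$2\langle w-\tau Ay-y,w^+-y\rangle\le2\tau\langle Aw-Ay,w^+-y\rangle\le\tfrac14\|w-y\|^2+\|w^+-y\|^2.$$

Moreover, $z=P_{K_r}(z-\tau Az)$, so $\|y-z\|\le\frac32\|w-z\|\le r/(2\kappa)$. Lemma 4.1 therefore yields
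$$\|w^+-z\|^2\le\|w-z\|^2-\tfrac34\|w-y\|^2-\tfrac1{8\kappa}\|y-z\|^2\le\Big(1-\tfrac1{16\kappa}\Big)\|w-z\|^2.$$

By induction, the last iterate of the test satisfies $\|w-z\|\le\rho r/(3\kappa)$. Then $\|S_rw-z\|\le\rho r/3$, and both claims follow. ☐

For $0<\varepsilon\le D$, put $\ell=\log(2\kappa D/\varepsilon)$. All constants implied by $O(\cdot)$ below are absolute.

**Lemma 4.3.** *Step 1 ends after $O(\kappa^3\log(2\kappa)\,\ell)$ evaluations. The radius $R$ is not active and $R\le3D$. For every active $r\le R$, we have $\|p(r)-z_r\|\le r/(3\kappa)$.*

*Proof.* Call $y$ an *anchor* if $y=P_C(-sAw)$ for some $s\in(0,1]$ and $w\in H$ with $s\|Aw-Ay\|\le\vartheta\|y\|$. By Lemma 3.1(ii), every anchor has norm at most $2D$. By Lemma 3.1(i), if $y$ is an anchor and $r$ is active, then
$$\|y\|\le r\le(1+\vartheta^2)\|y\|\quad\Longrightarrow\quad\|y-z_r\|\le4\vartheta r=\frac r{3\kappa}.\tag{4.1}$$

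Every point $P_C(-sA0)$ with $0<s\le s_0$ is an anchor, with $w=0$. In particular $y_0$ is an anchor, and $\|y_0\|\ge s_0\varepsilon$ by Lemma 2.2(ii).

An accepted point $y_{k+1}=S_{r_k}w$ is also an anchor, because
$$\kappa\|y_{k+1}-w\|\le\kappa\rho r_k\le2\kappa\rho\|y_{k+1}\|\le\vartheta\|y_{k+1}\|.$$
Its norm satisfies
$$(1+\vartheta^2/2)\|y_k\|\le(1-\rho)r_k\le\|y_{k+1}\|\le r_k.$$
Hence there are $O(\kappa^2\ell)$ rounds, each costing $O(\kappa\log(2\kappa))$ evaluations, and $R\le3D$. If $R$ were active, (4.1) and Lemma 4.2 would make the last round accept its output. So $R$ is not active.

Finally, for $r\le\|y_0\|$, Lemma 2.2(i) shows that $p(r)$ is an anchor of norm $r$. For $\|y_0\|<r\le R$, the point $p(r)=y_i$ satisfies $\|y_i\|\le r\le r_i$. In both cases (4.1) applies. ☐

**Theorem 4.1.** *Assume Conditions 1–3, and let $0<\varepsilon\le D$. Algorithm 1 returns a point of $C$ with residual at most $\varepsilon$ after*
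$$O\big(\kappa\,\ell^2+\kappa^3\log(2\kappa)\,\ell\big),\qquad\ell=\log(2\kappa D/\varepsilon),$$
*evaluations of $A$.*

*Proof.* Since $R\le3D$, we have $\log(1/\zeta)=O(\ell)$. So Step 3 makes $O(\ell)$ tests, each costing $O(\kappa\ell)$ evaluations. Together with Lemma 4.3, this gives the count.

If Step 3 returns a point $y$ inside the loop, then $y=Tw$ by Lemma 2.2(i). Thus $\operatorname{res}(y)\le\kappa\delta\le\varepsilon$.

Suppose now that the loop ends with $b-a\le\delta$. By Lemmas 4.2 and 4.3, $b$ is never assigned an active radius. Let $z$ solve $\mathrm{VI}(A,K_b)$, as Lemma 2.1 permits. Then $\|Tz\|<b$ by Lemma 3.2(ii).

The stored pair satisfies $\|\bar y\|=a$, $\|\bar y-\bar w\|\le\delta$ and $\bar y=P_C(-sA\bar w)$ for some $s\in[0,1]$. For the initial pair this holds with $s=0$. Lemma 3.1(i) and $\kappa\zeta\le1/4$ give
$$\|\bar y-z\|\le\sqrt{2R\delta}+2\kappa\delta\le2R\zeta,\qquad\|\bar w-z\|\le3R\zeta.$$
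Consequently,
$$\|T\bar w\|\le b+3\kappa R\zeta\le a+4\kappa R\zeta\le a+R.$$
By Lemma 2.2(ii),
$$\|T\bar w-\bar y\|^2\le\|T\bar w\|^2-a^2\le12\kappa\zeta R^2.$$
Therefore
$$\operatorname{res}(\bar y)\le\kappa\delta+R\sqrt{12\kappa\zeta}\le4R\sqrt{\kappa\zeta}\le\varepsilon.\qquad ☐$$

**Remark 4.1.** An exact solution of (1.2) also exists. Let $r_*\le D$ be the supremum of the active radii. By Lemma 3.1(i), $z_r$ converges to a point $z_*$ as $r$ tends to $r_*$ through active radii. If no radius is active, put $r_*=0$ and $z_*=0$.

For $r>r_*$, any solution $u$ of $\mathrm{VI}(A,K_r)$ satisfies $\|u-z_*\|^2\le r^2-r_*^2$ and $\|Tu\|<r$. Hence $\|Tz_*\|\le r_*$. Passing to the limit in Lemma 2.2(ii) gives $\|Tz_*-z_*\|^2\le\|Tz_*\|^2-r_*^2\le0$.

## 5. WORST-CASE EXAMPLES

Fix $\kappa>1$. Throughout this section, $M$ is an integer that is sufficiently large in terms of $\kappa$, and
$$\omega=\frac1M,\qquad q=\frac\kappa{\kappa+5}\in\Big(\frac16,1\Big).$$
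We write $[s]_a^b=\max\{a,\min\{s,b\}\}$ and $s_+=\max\{s,0\}$.

We first construct fixed-point problems whose cost is one logarithm. We then arrange independent copies of them along a segment.

**Definition 5.1.** Let $V$ be a Euclidean space. Let $\varphi:V\to V$ be a random map with finitely many realizations, each nonexpansive and bounded in norm by $1$. Call $u\in V$ a *hit* if $\|u-q\varphi(u)\|<\omega$.

The map is *$(m,p)$-hard* if every deterministic rule that evaluates $\varphi$ at $m$ adaptively chosen points includes a hit among them with probability at most $p$.

**Lemma 5.1.** *There is an absolute constant $c_0>0$ such that, for large $M$, $(m,p)$-hard maps exist with $p\le\omega^{c_0}$ in each of the following cases:*

*(i) $V=\mathbb R$ and $c_0\log M\le m\le\log M$;*

*(ii) $V$ is of large finite dimension and $c_0\kappa\log M\le m\le\kappa\log M$.*

*Proof.* (i) Let $n$ be the largest integer with $32^{-n}\ge2\omega$, and let $m=\lfloor n/10\rfloor$. Choose independent uniform signs $\xi_0,\dots,\xi_{n-1}$, and put $\xi_n=1$. Define
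$$x_0=0,\qquad x_{k+1}=x_k+\tfrac q4\,\xi_k32^{-k},\qquad I_k=[x_k-32^{-k},\,x_k+32^{-k}],$$
$$\varphi(u)=\frac14\sum_{k<n}\xi_k32^{-k}\big[2-2\cdot32^k|u-x_k|\big]_0^1 .$$

The interval $I_{k+1}$ lies in the middle half of $I_k$, where the $k$th summand is constant. Hence $\varphi$ is $\frac12$-Lipschitz, $|\varphi|\le1$ and $q\varphi(x_n)=x_n$. It follows that $|u-q\varphi(u)|\ge|u-x_n|/2$, so every hit lies in $I_n$.

Define the depth of $u$ as the largest $k$ with $u\in I_k$, and as $0$ if there is none. Since $q>1/6$, the two possible positions of $I_{k+1}$ are disjoint. So a point $u$ and its depth $d$ determine $\xi_0,\dots,\xi_{d-1}$. They determine $\varphi(u)$ once $\xi_d$ is also known.

Let $d_l$ be the greatest depth among the first $l$ evaluation points. By induction on $l$, the pairs $(d_l,\xi_{d_l})$, $l\le m$, determine the whole run and the signs $\xi_0,\dots,\xi_{d_m}$. A hit forces $d_m=n$. The sequence $(d_l)$ is nondecreasing, so the number of sign vectors that lead to a hit is at most
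$$2^m\binom{n+m}m\le(22e)^{n/10}\le2^{3n/5}.$$
Thus we may take $p=2^{-2n/5}$.

(ii) Let $m+1=\lfloor\frac\kappa{10}\log M\rfloor$. Since $\log(1/q)\le5/\kappa$, we have $q^{m+1}\ge\sqrt\omega$.

Let $V=(\mathbb R^n)^{m+1}$ with $n=(m+1)^2M^3$. Independently for each $k\le m+1$, let $e_k$ be a uniformly random standard basis vector of the $k$th block. Let $P$ be the projection onto the ball of radius $1/2$ about $0$, and put $\beta=(1-q)/2$. Define
$$\varphi(u)=\beta e_1+\sum_{k=1}^m\big(\langle Pu,e_k\rangle-\omega\big)_+e_{k+1}.$$
This map is nonexpansive and bounded by $1$.

The fixed point of $q\varphi$ is $u^*=\sum_ka_ke_k$, where $a_1=q\beta$ and $a_{k+1}=q(a_k-\omega)_+$. Indeed, $\|u^*\|\le\sum_kq^k\beta\le1/2$, so $Pu^*=u^*$. We have $a_{m+1}\ge\beta\sqrt\omega-m\omega$. A hit $u$ satisfies $\|u-u^*\|<\omega/(1-q)$. For large $M$, it therefore satisfies $\langle Pu,e_{m+1}\rangle>\omega$.

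Consider the auxiliary run in which the $l$th evaluation is answered with the sum restricted to $k<l$. Its $l$th point $u_l$ depends only on $e_1,\dots,e_{l-1}$. At most $M^2$ coordinates of $Pu_l$ exceed $\omega$. Hence, for $k\ge l$, the event $\langle Pu_l,e_k\rangle>\omega$ has probability at most $M^2/n$.

The union of these events has probability at most $(m+1)^2M^2/n=\omega$. Outside this union, the auxiliary run equals the true run and contains no hit. ☐

**Example 5.1.** Let $\varphi_0,\dots,\varphi_M$ be independent copies of an $(m,p)$-hard map on $V$. Let $j$ be uniform on $\{0,\dots,M\}$ and independent of them.

Take $H=C=\mathbb R\times V\times V$, with points $z=(t,v)$ and $v=(v^0,v^1)$. For $0\le i\le M$, put
$$t_i=1+i\omega^3,\qquad Q_i=[t_i-\omega^3/2,\ t_i+\omega^3/2],\qquad\chi_i(t)=\big[2-2|t-t_i|/\omega^3\big]_0^1.$$
Thus $\chi_i=1$ on the cell $Q_i$, and at each $t$ at most one $\chi_i$ of each parity is nonzero. Define $\Phi=(\Phi^0,\Phi^1)$ and $\varrho$ by
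$$\Phi^\nu(t,v)=\omega^4\sum_{i\equiv\nu\ (\mathrm{mod}\ 2)}\chi_i(t)\,\varphi_i(v^\nu/\omega^4),\qquad\varrho(t,v)=\|v-q\Phi(t,v)\|.$$

The hidden index $j$ enters only through
$$\sigma(t)=\big[2(t_j-t)/\omega^3\big]_{-1}^1,\qquad g(t,v)=\omega\,\sigma(t)\Big(\omega^5\max_i\chi_i(t)-\varrho(t,v)\Big)_+.$$
So $g$ points toward $t_j$, but it vanishes outside a thin tube around the curve $\varrho=0$.

Finally, put
$$a(t)=\max\{-1,t-3\},\qquad h(t)=(\omega^2-|t-1-\omega^2|)_+,\qquad\psi(v)=\big[2-\|v\|/\omega\big]_0^1,$$
and define $A=(A_1,A_2)$ by
$$A_1(t,v)=a(t)-\psi(v)h(t)-g(t,v),\qquad A_2(t,v)=\frac{\kappa+1}4\,v-\frac\kappa4\,\psi(v)\Phi(t,v).\tag{5.1}$$

**Lemma 5.2.** *For large $M$, every realization of (5.1) is $\kappa$-Lipschitz and pseudo-monotone on all of $H$, and $(3,0)\in\Omega$.*

*Proof.* Clearly $A(3,0)=0$.

*Lipschitz continuity.* The map $\Phi$ is bounded by $2\omega^4$, nonexpansive in $v$, and $3\omega$-Lipschitz in $t$. The functions $\sigma$ and $\max_i\chi_i$ are $2\omega^{-3}$-Lipschitz. Hence $|g|\le\omega^6$ and $g$ is $4\omega$-Lipschitz.

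The function $a(t)-\psi(v)h(t)$ is $\omega$-Lipschitz in $v$. It is $1$-Lipschitz in $t$, because $a$ is constant on the support of $h$.

For two points with difference $\Delta=(\Delta t,\Delta v)$, we also have $\|\Delta(\psi\Phi)\|\le\|\Delta v\|+4\omega\|\Delta\|$. Thus
$$|\Delta A_1|\le|\Delta t|+5\omega\|\Delta\|,\qquad\|\Delta A_2\|\le\tfrac{3\kappa}4\|\Delta v\|+\kappa\omega\|\Delta\|,$$
$$\langle\Delta A_2,\Delta v\rangle\ge\tfrac14\|\Delta v\|^2-\kappa\omega\|\Delta\|\,\|\Delta v\|.\tag{5.2}$$
The Lipschitz constant of $A$ is therefore at most $\max\{1,3\kappa/4\}+6\kappa\omega$. Since $\kappa>1$, this is at most $\kappa$ for large $M$.

*Pseudo-monotonicity.* Suppose that $f(\lambda)=\langle A(z+\lambda\Delta),\Delta\rangle$ satisfies $f(0)\ge0>f(1)$. Let $\lambda_0$ be its largest zero in $[0,1)$, so that $f<0$ on $(\lambda_0,1]$. Put $z_0=z+\lambda_0\Delta$ and
$$Z=[\tfrac12,\tfrac32]\times\{v:\|v\|\le2\omega\}.$$

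Outside the closed set $Z$, the operator equals the monotone map $(a(t),\frac{\kappa+1}4v)$. If $z_0\notin Z$, then $f$ is nondecreasing near $\lambda_0$, a contradiction.

If $z_0\in Z$, then $A_1(z_0)\le-1/2$ and $\|A_2(z_0)\|\le2\kappa\omega$. So $f(\lambda_0)=0$ implies $|\Delta t|\le4\kappa\omega\|\Delta v\|$, and hence $\|\Delta\|\le2\|\Delta v\|$. By (5.2) and Lipschitz continuity,
$$f(1)-f(\lambda_0)\ge(1-\lambda_0)\Big(\tfrac14-2\kappa\omega-8\kappa^2\omega\Big)\|\Delta v\|^2\ge0$$
for large $M$. This is again a contradiction. ☐

**Lemma 5.3.** *For large $M$, if $\operatorname{res}(t,v)<\omega^6/2$, then $t$ lies in the interior of $Q_j$.*

*Proof.* Here $\operatorname{res}(z)=\|z+Az\|$. The second component of $z+Az$ is $\frac{\kappa+5}4(v-q\psi\Phi)$. Its smallness forces $\|v\|\le3\omega^4$. Therefore $\psi(v)=1$ and $\varrho(t,v)<\omega^5/2$.

The first component is then $b(t)-g(t,v)$, where $b(t)=t+a(t)-h(t)$. The function $b$ vanishes on $[t_0,t_M]=[1,1+\omega^2]$. It is negative to the left of this interval and positive to the right, and
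$$|b(t)|\ge\operatorname{dist}(t,[t_0,t_M]).$$
Since $t_j\in[t_0,t_M]$, we have $bg\le0$. Hence $|b|+|g|<\omega^6/2$.

The bound on $b$ places $t$ in some cell, so $\max_i\chi_i(t)=1$ and $|g|\ge|\sigma(t)|\,\omega^6/2$. Thus $|\sigma(t)|<1$, which is the claim. ☐

**Lemma 5.4.** *Let $M$ be large, and let a deterministic method make at most $N\le\frac m5\log M$ evaluations of (5.1). Its output has residual below $\omega^6/2$ with probability at most $2Np+\sqrt\omega$.*

*Proof.* We simulate an evaluation of $A$ at $(t,v)$ as follows. First evaluate $\varphi_i$ at the required point for the at most two indices with $\chi_i(t)>0$. This determines $\Phi(t,v)$ and $\varrho(t,v)$. There are now three cases.

- If $\varrho\ge\omega^5$, then $g=0$.
- If $t$ lies in no cell, then $\sigma(t)=\pm1$, independently of $j$.
- Otherwise, let $i$ be the least index with $t\in Q_i$. We *compare* $i$ with $j$, learning whether $j<i$, $j=i$ or $j>i$. This determines $\sigma(t)$.

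In each case $A(t,v)$ is determined. In the third case, with $\nu\equiv i\pmod 2$ and $u=v^\nu/\omega^4$, we have
$$\|u-q\varphi_i(u)\|\le\varrho/\omega^4<\omega.$$
So every comparison at $i$ is accompanied by a hit for $\varphi_i$.

Let $E_i$ be the event that a hit occurs among the first $m$ evaluations of $\varphi_i$. Condition on $j$ and on all the other maps. This determines whether $\varphi_i$ is ever evaluated, and its evaluation points follow a deterministic adaptive rule. Hence
$$\mathbb P(E_i)\le p\,\mathbb P(\varphi_i\text{ is evaluated}).$$
At most $2N$ maps are evaluated in any run, so $\mathbb P(\bigcup_iE_i)\le2Np$.

Outside $\bigcup_iE_i$, each compared index has used more than $m$ of the at most $2N$ evaluations of the maps. So at most $2N/m$ distinct indices are compared.

Now condition on all the maps. The output is determined by the outcomes of the comparisons. Runs with at most $2N/m$ distinct comparisons thus produce at most $3^{2N/m}\le\sqrt M$ different outputs. By Lemma 5.3, each output is successful for at most one value of $j$. Since $j$ is uniform and independent of the maps, these runs contribute probability at most $\sqrt\omega$. ☐

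**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for every $\kappa>1$, the following holds when $\varepsilon/D$ is sufficiently small in terms of $\kappa$. Consider a possibly randomized method that makes at most $N$ evaluations.*

*(i) If it succeeds with probability at least $1/2$ on every instance with $C=H=\mathbb R^3$, then $N\ge c\log^2(D/\varepsilon)$.*

*(ii) If it succeeds with probability at least $1/2$ on every finite-dimensional instance with $C=H$, then $N\ge c\,\kappa\log^2(D/\varepsilon)$.*

*Proof.* Let $M$ be the largest integer with $M^6<D/(6\varepsilon)$. For small $\varepsilon/D$, we have $\log M\ge\frac17\log(D/\varepsilon)$.

Use Example 5.1 with the corresponding part of Lemma 5.1, and replace $A$ by $z\mapsto\frac D3A(3z/D)$. By Lemma 5.2, every realization is an instance. Success on it means a residual of at most $3\varepsilon/D<\omega^6/2$ for (5.1).

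Suppose that $N\le\frac m5\log M$. Fix the random choices of the method, apply Lemma 5.4, and then average over those choices. The mean success probability is at most
$$\kappa\,\omega^{c_0}\log^2M+\sqrt\omega,$$
which is less than $1/2$ for large $M$. So the success probability is below $1/2$ on some realization, a contradiction.

Hence $N>\frac m5\log M$, and the lower bounds on $m$ in Lemma 5.1 give both claims. ☐

**Corollary 5.1.** *The estimate (1.3) holds. In particular, for no $\kappa>1$ does any method solve all instances of (1.2) at a linear rate whose constants depend only on $\kappa$ and $D$.*

*Proof.* When $\log(D/\varepsilon)\ge\kappa^2\log(2\kappa)$, the bound of Theorem 4.1 is $O(\kappa\log^2(D/\varepsilon))$. Combine this with Theorem 5.1(ii). ☐

**Remark 5.1.** The examples are finite-dimensional, so they are sequentially weakly continuous and belong to the operator class of [6]. Since the residual is $(1+\kappa)$-Lipschitz, Theorem 5.1 also holds if the task is to return a point within distance $\varepsilon$ of a solution of (1.2).

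## 6. CONCLUSION

For solvable Lipschitz pseudo-monotone problems with $\gamma L>1$, a proximal step from a feasible point has worst-case cost $\Theta(\gamma L\log^2(D/\varepsilon))$ at sufficiently high accuracy. Subgradient extragradient iterations on balls attain this order, and randomization cannot improve it.

Two cases remain undecided. At $\gamma L=1$, Theorem 4.1 applies but Theorem 5.1 does not. Also, we do not know whether the term $\kappa^3\log(2\kappa)\,\ell$, which dominates the upper bound at moderate accuracy, is optimal.

## REFERENCES

[1] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747-756, 1976.

[2] Y. Censor, A. Gibali, and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *Journal of Optimization Theory and Applications*, 148:318-335, 2011.

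[3] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14:877-898, 1976.

[4] N. El Farouq. Pseudomonotone variational inequalities: convergence of proximal methods. *Journal of Optimization Theory and Applications*, 109:311-326, 2001.

[5] N. N. Tam, J. C. Yao, and N. D. Yen. Solution methods for pseudomonotone variational inequalities. *Journal of Optimization Theory and Applications*, 138:253-273, 2008.

[6] X. Y. Jiang, G. H. Song, M. Islam, and Z. Y. Peng. An alternated inertial proximal-type subgradient extragradient method for pseudo-monotone variational inequalities. *Applicable Nonlinear Analysis*, 3(2):76-92, 2026.

[7] P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *Journal of Computational and Applied Mathematics*, 60:237-252, 1995.

[8] Y. Nesterov and L. Scrimali. Solving strongly monotone variational and quasi-variational inequalities. *Discrete and Continuous Dynamical Systems*, 31:1383-1396, 2011.

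[9] M. Liu, H. Rafique, Q. Lin, and T. Yang. First-order convergence theory for weakly-convex-weakly-concave min-max problems. *Journal of Machine Learning Research*, 22(169):1-34, 2021.

[10] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4:553-572, 1983.

[11] X. Qian and P. Richtárik. Broximal gradient descent: a generalization beyond the constraints. arXiv:2611.39762, 2026.

[12] K. Etessami, C. H. Papadimitriou, A. Rubinstein, and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In *Innovations in Theoretical Computer Science*, 2020. arXiv:1909.03210.

[13] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[14] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.

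[15] J. C. Yao. Variational inequalities with generalized monotone operators. *Mathematics of Operations Research*, 19:691-705, 1994.
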